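# The tame drifts on a Lie group for which the rank condition yields a control set with nonempty interior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which drifts on a connected Lie group every linear control system satisfying the Lie algebra rank condition has a control set with nonempty interior. We answer this for a class of drifts that we call tame. On a solvable group, this class contains every drift whose derivation has no nontrivial Jordan block on the imaginary axis, zero included. For tame drifts, the only obstruction is an algebraic resonance between the stable and unstable directions. This resonance is an obstruction for all drifts on all connected Lie groups. Without tameness there are other obstructions, and the question is NP-hard.

## 1 Introduction

A linear control system (abbrev. LCS) on a Lie group $G$ consists of a drift $\mathcal X$, whose flow is a group of automorphisms, and finitely many invariant control vector fields. Such systems were introduced on matrix groups by L. Markus [17] and on general Lie groups by V. Ayala and J. Tirao [3]. By a theorem of P. Jouan [15], they and their projections to homogeneous spaces model all transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra.

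The regions where such a system can be steered freely are its control sets with nonempty interior. Their structure is well understood when the reachable set from the identity is open [2, 6], and A. Da Silva [8] recently showed that it is enough to assume that one such control set exists. The remaining problem, raised again in [8], is existence. In Euclidean spaces it follows from the Lie algebra rank condition (LARC), whatever the drift. Da Silva and A. F. P. Rojas [11] proved the same on nilpotent groups when the drift has a compact set of singularities, and Da Silva [7] extended their result to solvable groups. On a simply connected group, both theorems require the derivation $\mathcal D$ of the drift to be invertible on the nilradical.

For singular derivations, the known answers concern particular groups (see [10, 12]). On the Heisenberg group, Da Silva, O. Duman and Rojas [9] found that the LARC is enough when the eigenvalues of $\mathcal D$ are $0,\pm i\mu$, but not when they are $0,\pm\mu$, with $\mu>0$. Examples of this kind led the authors of [11, Remark 4.3] to doubt that a general condition exists in the singular case.

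In this paper we find such a condition. We say that *the LARC suffices for* $\mathcal X$ if every LCS with drift $\mathcal X$ that satisfies the LARC has a control set with nonempty interior. Let $\mathfrak g^r$ be the sum of the generalized eigenspaces of $\mathcal D$ with real part $r$, and let $G^0$ be the connected subgroup with Lie algebra $\mathfrak g^0$. We call $\mathcal X$ *resonant* if some flow-invariant homomorphism from $G^0$ to the affine group of the line has a differential that does not vanish on $\sum_{r>0}[\mathfrak g^r,\mathfrak g^{-r}]$. Our main result, Theorem 4.1, has two parts.

- On any connected Lie group, the LARC never suffices for a resonant drift.
- For a tame drift (Definition 3.2), the LARC suffices if and only if the drift is not resonant.

Every drift on a solvable group with $\mathcal D$ semisimple on $\mathfrak g^0$ is tame. On simply connected groups, so are the drifts of [7, 11]. For a tame drift on a simply connected nilpotent group of any dimension and step, the LARC suffices exactly when
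$$\sum_{r>0}[\mathfrak g^r,\mathfrak g^{-r}]\subset[\mathfrak g^0,\mathfrak g^0]+\mathcal D\mathfrak g^0. \tag{1}$$
We also show that neither of the two requirements in the definition of tameness can be dropped. For arbitrary drifts, deciding whether the LARC suffices is NP-hard, already on nilpotent groups with $\mathcal D^2=0$.

To produce control sets, we project the reachable set to $G^0$ along the stable and unstable subgroups and apply J. Lawson's theorem on maximal semigroups [16]. This projection, and its use together with recurrence, are analogous to the scattering map of Hamiltonian dynamics [13]. A different semigroup was attached to an LCS in [1].

To exclude control sets we use monotone functions, as in [9, 11]. Our function is defined by means of M. Vergne's polarization [18], and it plays the role of a storage function in the sense of J. C. Willems [19]. We construct the function first, then take the control directions that it tolerates, and finally prove that these directions satisfy the LARC.

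## 2 Preliminaries

This section collects the facts on control systems and semigroups that we use.

### 2.1 Control sets and monotone functions

Let $M$ be a connected analytic manifold, and let $\Omega\subset\mathbb R^m$ be compact and convex with $0\in\operatorname{int}\Omega$. Consider a control-affine system
$$\dot x=f_0(x)+\sum_{j=1}^m u_jf_j(x),$$
with analytic vector fields and piecewise constant controls with values in $\Omega$. We write $\phi(t,x,u)$ for its solutions and $\mathcal O^+(x)$ for the set of points reachable from $x$ in nonnegative time. The system satisfies the LARC if the Lie algebra generated by $f_0,\dots,f_m$ spans every tangent space.

**2.1 Definition:** A *control set* is a nonempty set $\mathcal C\subset M$ that is maximal with the following two properties: each $x\in\mathcal C$ has a forward trajectory that stays in $\mathcal C$, and $\mathcal C\subset\operatorname{cl}\mathcal O^+(x)$ for each $x\in\mathcal C$.

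Under the LARC, a point $x$ with $x\in\operatorname{int}\mathcal O^+(x)$ lies in the interior of a control set [4, Chapter 3]. In the opposite direction, call a function *monotone* if it is nondecreasing along all trajectories.

**2.2 Lemma:** *If there is a nonconstant analytic monotone function, then every control set has empty interior.*

**Proof:** Such a function $F$ satisfies $F\ge F(x)$ on $\operatorname{cl}\mathcal O^+(x)$, so it is constant on each control set. Its level sets have empty interior. $\square$

### 2.2 Open semigroups

Let $\operatorname{Aff}$ be the group of maps $z\mapsto az+b$ of $\mathbb R$ with $a>0$. A proper open subsemigroup of a connected Lie group lies in a maximal subsemigroup. Lawson's classification of the latter ([16], see also [14, Section V.5]) therefore gives the following.

**2.3 Theorem:** *Let $H$ be a connected Lie group that is compact modulo its radical, and let $S\ne H$ be a nonempty open subsemigroup. Then there is a continuous homomorphism $\rho:H\to\operatorname{Aff}$, whose image is transitive on $\mathbb R$, such that $\rho(s)(0)\ge0$ for all $s\in S$.*

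When $H$ is a vector space, this says that some nonzero linear functional is nonnegative on $S$.

## 3 Linear control systems and the central subgroup

Let $G$ be a connected Lie group and $\mathfrak g$ its Lie algebra of left-invariant vector fields. A vector field $\mathcal X$ is *linear* if its flow $\varphi_t$ consists of automorphisms. Then $\mathcal X(e)=0$, the map $\mathcal DZ:=[Z,\mathcal X]$ is a derivation of $\mathfrak g$, and $(d\varphi_t)_e=\mathrm e^{t\mathcal D}$. An LCS with drift $\mathcal X$ is a system
$$\Sigma_G:\qquad \dot g=\mathcal X(g)+\sum_{j=1}^m u_jZ_j(g),\qquad Z_j\in\mathfrak g,\quad u\in\Omega.$$
It satisfies the LARC if and only if no proper $\mathcal D$-invariant subalgebra contains all the $Z_j$. In the phrase "the LARC suffices for $\mathcal X$", the number $m$, the vectors $Z_j$ and the range $\Omega$ are all arbitrary.

The solutions satisfy $\phi(t,g,u)=\varphi_t(g)\phi(t,e,u)$. Hence the sets $\mathcal A_t$ of points reachable from $e$ at time $t$ satisfy
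$$\mathcal A_s\subset\mathcal A_t\quad(s\le t),\qquad \mathcal A_{s+t}=\varphi_t(\mathcal A_s)\mathcal A_t. \tag{2}$$
Put $\mathcal A^\circ:=\bigcup_{t>0}\operatorname{int}\mathcal A_t$. Under the LARC, $\operatorname{int}\mathcal A_t\neq\emptyset$ for every $t>0$. Since $\mathcal A_t$ shrinks to $e$ as $t\to0$, relation (2) gives $\mathcal A_s\subset\operatorname{cl}\mathcal A^\circ$ for all $s\ge0$.

### 3.1 Resonant drifts and tame drifts

For $r\in\mathbb R$, let $\mathfrak g^r$ be the sum of the real generalized eigenspaces of $\mathcal D$ for the eigenvalues with real part $r$. Then $[\mathfrak g^r,\mathfrak g^s]\subset\mathfrak g^{r+s}$, and every $\mathcal D$-invariant subspace is graded. Put
$$\mathfrak g^\pm:=\bigoplus_{\pm r>0}\mathfrak g^r,\qquad \mathfrak n^0:=\sum_{r>0}[\mathfrak g^r,\mathfrak g^{-r}]\subset\mathfrak g^0,\qquad \mathfrak n:=\mathfrak g^+\oplus\mathfrak n^0\oplus\mathfrak g^-.$$
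By the Jacobi identity, $\mathfrak n$ is a $\mathcal D$-invariant ideal. Clearly $\mathfrak g=\mathfrak g^0+\mathfrak n$.

Let $G^+$, $G^0$ and $G^-$ be the connected Lie subgroups with Lie algebras $\mathfrak g^+$, $\mathfrak g^0$ and $\mathfrak g^-$. We call $G^0$ the *central subgroup*. It normalizes $G^\pm$, and $\varphi_t(g)\to e$ as $t\to\mp\infty$ for $g\in G^\pm$. The product map $G^+\times G^0\times G^-\to G$ is a local diffeomorphism at $(e,e,e)$.

**3.1 Definition:** An *affine character* is a continuous homomorphism $\rho:G^0\to\operatorname{Aff}$ with $\rho\circ\varphi_t=\rho$ for all $t$. The drift is *resonant* if $d\rho(\mathfrak n^0)\ne0$ for some affine character $\rho$.

Given an affine character, we write
$$d\rho(X)=\begin{pmatrix}\chi(X)&\lambda(X)\\0&0\end{pmatrix},\qquad X\in\mathfrak g^0,$$
and extend $\chi$ and $\lambda$ to $\mathfrak g$ by zero on $\mathfrak g^\pm$. Then $\chi\circ\mathcal D=\lambda\circ\mathcal D=0$, and
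$$\lambda([X,Y])=\chi(X)\lambda(Y)-\chi(Y)\lambda(X),\qquad X,Y\in\mathfrak g^0. \tag{3}$$

**3.2 Definition:** The drift is *tame* if the following hold.

- **(T1)** $G^0$ is compact modulo its radical.
- **(T2)** $G^0$ has a closed, connected, simply connected, nilpotent, $\varphi$-invariant normal subgroup $J$, possibly trivial, whose Lie algebra satisfies $\mathfrak j\subset\mathcal D\mathfrak g^0$ and for which $\mathcal D$ is semisimple on $\mathfrak g^0/\mathfrak j$.

**3.3 Remark:** Let $G$ be solvable. Then (T1) is automatic, and the drift is tame in each of the following cases.

1. $\mathcal D$ is semisimple on $\mathfrak g^0$. Take $\mathfrak j=0$.
2. $G$ is simply connected and $\mathfrak g^0$ is abelian. Take $\mathfrak j=\mathcal D\mathfrak g^0$. This includes all Euclidean systems.
3. $G$ is simply connected and $\mathcal D$ is invertible on the nilradical, as in [7, 11]. Take for $\mathfrak j$ the intersection of $\mathfrak g^0$ with the nilradical. Since $\mathcal D\mathfrak g$ lies in the nilradical, we have $\mathfrak n^0\subset\mathfrak j=\mathcal D\mathfrak g^0$. In particular, these drifts are not resonant.

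### 3.2 The central part of the reachable set

In this subsection, $H$ is a connected Lie group with a flow of automorphisms $\varphi_t$ whose derivation $\mathcal D$ has all its eigenvalues on the imaginary axis.

**3.4 Definition:** A *twisted semigroup* in $H$ is a nonempty open set $S$ with the following properties.

- **(S1)** $\varphi_t(S)\subset S$ for $t\ge0$.
- **(S2)** For $a,b\in S$ there is a neighborhood $V$ of $b$ such that $\varphi_t(a)V\subset S$ for all large $t$.

The image of a twisted semigroup in the quotient by a closed invariant normal subgroup is again a twisted semigroup. So is its intersection with a closed connected invariant subgroup, provided it is nonempty.

**3.5 Proposition:** *Let $\Sigma_G$ satisfy the LARC. Then*
$$S_\Sigma:=\{c\in G^0:\ G^+cG^-\cap\mathcal A^\circ\ne\emptyset\}$$
*is a twisted semigroup in $G^0$. If $e\in S_\Sigma$, then $\Sigma_G$ has a control set with nonempty interior.*

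**Proof:** The set $S_\Sigma$ is open because $\mathcal A^\circ$ is. It is nonempty because $e\in\operatorname{cl}\mathcal A^\circ$ and $G^+G^0G^-$ is a neighborhood of $e$. Property (S1) follows from (2).

Let $a,b\in S_\Sigma$. Choose $s>0$ and $a^\pm,b^\pm\in G^\pm$ such that $a^+aa^-$ and $b^+bb^-$ lie in $\operatorname{int}\mathcal A_s$. Since $\varphi_t(a^-)\to e$, there is a neighborhood $V$ of $b$ in $G^0$ such that, for all large $t$ and all $b'\in V$,
$$\varphi_t(a^-)^{-1}b^+b'b^-\in\operatorname{int}\mathcal A_s\subset\operatorname{int}\mathcal A_t.$$
Multiplying on the left by $\varphi_t(a^+aa^-)$ and using (2), we get
$$\varphi_t(a^+)\varphi_t(a)\,b^+b'b^-\in\mathcal A^\circ.$$
As $G^0$ normalizes $G^+$, this point lies in $G^+\varphi_t(a)b'G^-$. This proves (S2).

Finally, suppose that $a^+a^-\in\operatorname{int}\mathcal A_s$, and put $g_t:=\varphi_{-t}(a^+)^{-1}a^-$. Then
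$$\varphi_t(g_t)^{-1}g_t=\varphi_t(a^-)^{-1}\,a^+\,\varphi_{-t}(a^+)^{-1}\,a^-\longrightarrow a^+a^-\qquad(t\to+\infty).$$
For large $t$ it follows that $g_t\in\varphi_t(g_t)\operatorname{int}\mathcal A_t\subset\operatorname{int}\mathcal O^+(g_t)$. $\square$

**3.6 Lemma:** *Assume that $\mathcal D$ is semisimple. Then the closure $T$ of $\{\varphi_t\}$ in $\operatorname{Aut}(H)$ is a torus, and every twisted semigroup $S\subset H$ is a $T$-invariant subsemigroup.*

**Proof:** The group $\{\mathrm e^{t\mathcal D}\}$ is bounded and $\operatorname{Aut}(H)$ is closed in $\operatorname{Aut}(\mathfrak h)$, so $T$ is a torus. Every $\tau\in T$ is the limit of a sequence $\varphi_{t_n}$ with $t_n\to+\infty$.

For $a\in S$ we have $\varphi_{-t_n}(\tau(a))\to a$. Openness and (S1) then give $\tau(a)\in S$.

Now take $\tau=\mathrm{id}$, and let $a,b,V$ be as in (S2). For large $n$ we have $\varphi_{t_n}(a)^{-1}ab\in V$, and hence $ab\in S$. $\square$

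The next lemma handles the Jordan blocks that (T2) allows.

**3.7 Lemma:** *Let $J\subset H$ be a closed, connected, simply connected, nilpotent, invariant normal subgroup with $\mathfrak j\subset\mathcal D\mathfrak h$. If a twisted semigroup $S\subset H$ meets $J$, then $e\in S$.*

**Proof:** We use induction on $\dim J$, the case $J=\{e\}$ being trivial. If $J$ is not abelian, put $J':=[J,J]$. The inductive hypothesis for $J/J'\subset H/J'$ shows that $S$ meets $J'$. The inductive hypothesis for $J'\subset H$ then gives $e\in S$.

Let $J$ be abelian, and identify it with $\mathfrak j$. It is enough to show that $S$ meets an invariant subspace $\mathfrak j'\subsetneq\mathfrak j$ with $\mathfrak j'\subset\mathcal D\mathfrak j$. Indeed, the inductive hypothesis then applies to $\mathfrak j'\subset J$ and the twisted semigroup $S\cap J$.

(a) Suppose that $\mathcal D\mathfrak j=\mathfrak j$. There is an invariant subspace $\mathfrak j'$ of codimension two such that the flow on $\mathfrak j/\mathfrak j'$ is a nontrivial rotation. By Lemma 3.6, the image of $S\cap J$ in this plane is a semigroup invariant under $-\mathrm{id}$. It therefore contains $0$.

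(b) Suppose that $\mathfrak j':=\mathcal D\mathfrak j\neq\mathfrak j$, and that $S$ does not meet $\mathfrak j'$. The image of $S\cap J$ in $\mathfrak j/\mathfrak j'$ is then a proper open semigroup. Hence there is a nonzero functional $\ell$ on $\mathfrak j$ that vanishes on $\mathcal D\mathfrak j$ and is nonnegative on $S\cap J$.

Since $\mathfrak j\subset\mathcal D\mathfrak h$, we can choose $Y\in\mathfrak h$ with $\mathcal DY\in\mathfrak j$ and $\ell(\mathcal DY)<0$. The elements
$$\beta_t:=\varphi_t(\exp sY)\exp(-sY)$$
lie in $J$ and satisfy $\beta_{t+t'}=\varphi_t(\beta_{t'})\beta_t$. Thus $\ell(\beta_t)=t\,\ell(\beta_1)$. Moreover,
$$\ell(\beta_1)=s\,\ell(\mathrm e^{\mathcal D}Y-Y)+O(s^2)=s\,\ell(\mathcal DY)+O(s^2).$$
Fix $j\in S\cap J$. Take $s>0$ so small that $\ell(\beta_1)<0$ and that $a:=j\exp(sY)$ and $b:=\exp(-sY)j$ lie in $S$. For large $t$, the point $\varphi_t(a)b=\varphi_t(j)\beta_tj$ lies in $S\cap J$. The value of $\ell$ at this point is $2\ell(j)+t\,\ell(\beta_1)$, which tends to $-\infty$. This is a contradiction. $\square$

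## 4 The control sets of $G$

We can now state the main result.

**4.1 Theorem:** *Let $\mathcal X$ be a linear vector field on a connected Lie group $G$.*

1. *If $\mathcal X$ is resonant, then some LCS with drift $\mathcal X$ satisfies the LARC and has an analytic monotone function $F$ with $(dF)_e\ne0$. All the control sets of this system have empty interior.*
2. *If $\mathcal X$ is tame and not resonant, then every LCS with drift $\mathcal X$ that satisfies the LARC has a control set with nonempty interior.*

*In particular, the LARC suffices for a tame drift if and only if the drift is not resonant.*

We begin with item 2. The proof of item 1 is divided according to whether $\mathfrak n$ is contained in the radical $\mathfrak r$ of $\mathfrak g$.

### 4.1 The case of a tame drift

Item 2 follows from a statement about individual systems.

**4.2 Proposition:** *Let $\mathcal X$ be tame. Assume that $\Sigma_G$ satisfies the LARC and has no control set with nonempty interior. Then there is an affine character with $\lambda(\mathfrak n^0)\ne0$ and $\lambda(Z_j)=0$ for all $j$.*

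**Proof:** By Proposition 3.5 and Lemma 3.7, the image $S$ of $S_\Sigma$ in $H:=G^0/J$ does not contain the identity. By Lemma 3.6, $S\times T$ is a proper open subsemigroup of $H\rtimes T$. This group is compact modulo its radical, so Theorem 2.3 applies.

The resulting homomorphism is trivial on $T$, because $\operatorname{Aff}$ has no nontrivial compact subgroup. It therefore induces an affine character $\rho$ with $\rho(c)(0)\ge0$ for all $c\in S_\Sigma$. Its image is transitive, so $\lambda\ne0$.

On a small neighborhood $V$ of $e$, use the local product decomposition to define $f(g^+cg^-):=\rho(c)(0)$. Then $f(e)=0$ and $(df)_e=\lambda$. Also $f\ge0$ on $V\cap\mathcal A^\circ$, and hence on every $V\cap\mathcal A_t$. Differentiating $f(\phi(t,e,u))$ at $t=0$ for constant $u$, we get $\sum_j u_j\lambda(Z_j)\ge0$ for all $u\in\Omega$. Thus $\lambda(Z_j)=0$ for all $j$.

The space $\ker\lambda\cap\mathfrak g^0$ is a subalgebra by (3). If $\lambda(\mathfrak n^0)=0$, then $\ker\lambda=\mathfrak n+(\ker\lambda\cap\mathfrak g^0)$ is a proper $\mathcal D$-invariant subalgebra containing all the $Z_j$. This contradicts the LARC. $\square$

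### 4.2 The case $\mathfrak n\not\subset\mathfrak r$

In this case the construction does not use a character.

**4.3 Proposition:** *If $\mathfrak n\not\subset\mathfrak r$, then the conclusion of item 1 of Theorem 4.1 holds.*

**Proof:** The derivations of $\mathfrak g/\mathfrak r$ are inner. Hence $\mathfrak g$ has a simple quotient $\mathfrak s$ on which $\mathcal D$ induces a derivation $\operatorname{ad}X$ with an eigenvalue off the imaginary axis. Write $X=X_h+X_e+X_n$, with commuting hyperbolic, elliptic and nilpotent parts. Then $X_h\neq0$.

Choose a Cartan involution $\theta$ with $\theta X_h=-X_h$ and $\theta X_e=X_e$, and let $\mathfrak k$ be its fixed subalgebra. Apply the Jacobson–Morozov theorem in the reductive centralizer of $X_h$ and $X_e$. It gives inner automorphisms that fix these two elements and multiply $X_n$ by any positive number. Composing the quotient map with one of them, we may take $X_n$ as small as we wish.

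Let $d$ be the dimension of the sum $\mathfrak s^+$ of the positive eigenspaces of $\operatorname{ad}X_h$. Let $\pi$ be the representation of $G$ on $\Lambda^d\mathfrak s$ induced by $\operatorname{Ad}$, and give this space the inner product defined by $\theta$. Let $v$ span $\Lambda^d\mathfrak s^+$.

The operator $X_h$ on $\Lambda^d\mathfrak s$ is symmetric. Its largest eigenvalue $\kappa>0$ is simple, with eigenvector $v$. The operators $X_e$, $X_n$ and $\theta X_n$ commute with $X_h$ and are skew-symmetric or nilpotent, so they annihilate $v$. The symmetric part of $X$ is $X_h+\frac12(X_n-\theta X_n)$. It preserves $\mathbb Rv$ and $v^\perp$, so its largest eigenvalue is still $\kappa$ when $X_n$ is small.

Take as control vectors a basis of the preimage of $\mathfrak k$ in $\mathfrak g$. We have $\pi(\varphi_t(g))=\mathrm e^{tX}\pi(g)\mathrm e^{-tX}$ and $Xv=\kappa v$. Along a trajectory, the vector $w:=\pi(g)^{-1}v$ therefore satisfies
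$$\dot w=\Big(X-\kappa-\sum_ju_j\,d\pi(Z_j)\Big)w.$$
The operators $d\pi(Z_j)$ are skew-symmetric, so $F(g):=-|\pi(g)^{-1}v|^2$ is monotone. Its differential at $e$ is nonzero on any preimage of $X_h$.

Finally, $\mathfrak k$ is a maximal subalgebra of $\mathfrak s$ and equals its normalizer. Since $X\notin\mathfrak k$, it is not invariant under $\operatorname{ad}X$. Hence the LARC holds. $\square$

### 4.3 The resonant case with $\mathfrak n\subset\mathfrak r$

A derivation maps the radical into the nilradical. Since $\mathfrak g^\pm=\mathcal D\mathfrak g^\pm$, the ideal $\mathfrak n$ is now nilpotent.

Fix an affine character $\rho$ with $d\rho(\mathfrak n^0)\neq0$. If $\chi(\mathfrak n^0)\ne0$, compose $\rho$ with the homomorphism that sends $z\mapsto az+b$ to $z\mapsto z+\log a$. We may thus assume that
$$\chi(\mathfrak n)=0,\qquad\lambda(\mathfrak n^0)\ne0.$$
In particular, $\chi$ vanishes on $[\mathfrak g,\mathfrak g]$.

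Put $\omega(X,Y):=\lambda([X,Y])$. The derivation $\mathcal D$ is skew with respect to $\omega$, and $\omega(\mathfrak g^r,\mathfrak g^s)=0$ unless $r+s=0$. By (3),
$$\omega(X,Y)=\chi(X)\lambda(Y),\qquad X\in\mathfrak g^0,\ Y\in\mathfrak n. \tag{4}$$
Hence $\omega(\mathfrak n^0,\mathfrak n)=0$, and $\mathfrak n\cap\mathfrak g^r$ is isotropic for every $r$.

Refining the lower central series of $\mathfrak n$ by the grading, we obtain $\mathcal D$-invariant ideals
$$0=\mathfrak m_0\subset\mathfrak m_1\subset\dots\subset\mathfrak m_k=\mathfrak n$$
of $\mathfrak g$ and real numbers $r_i$ such that
$$[\mathfrak n,\mathfrak m_i]\subset\mathfrak m_{i-1},\qquad\mathfrak m_i=\mathfrak m_{i-1}+(\mathfrak m_i\cap\mathfrak g^{r_i}).$$
The steps of this flag need not be one-dimensional, but Vergne's construction [18] still works.

**4.4 Lemma:** *There is a subalgebra $\mathfrak p$ with $\mathfrak n^0\subset\mathfrak p\subset\mathfrak n$ that is invariant under $\mathcal D$ and $\operatorname{ad}\mathfrak g^0$ and is a maximal isotropic subspace of $(\mathfrak n,\omega)$.*

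**Proof:** Let $\mathfrak p_i:=\mathfrak m_i\cap\mathfrak m_i^\perp$ and $\mathfrak p:=\sum_i\mathfrak p_i$. This space is isotropic, and $\mathfrak n^0\subset\mathfrak p_k$. Each $\mathfrak p_i$ is $\mathcal D$-invariant. It is also invariant under $\operatorname{ad}\mathfrak g^0$, because (4) gives
$$\omega([X,Y],Z)+\omega(Y,[X,Z])=\chi(X)\,\omega(Y,Z),\qquad X\in\mathfrak g^0,\ Y,Z\in\mathfrak n.$$
If $X\in\mathfrak p_i$, $Y\in\mathfrak p_l$ with $i\le l$, and $Z\in\mathfrak m_i$, then
$$\omega([X,Y],Z)=\omega(X,[Y,Z])-\omega(Y,[X,Z])=0.$$
Thus $[\mathfrak p_i,\mathfrak p_l]\subset\mathfrak p_i$, and $\mathfrak p$ is a subalgebra.

To prove maximality, we first note that
$$\mathfrak m_i\cap\mathfrak m_{i-1}^\perp\subset\mathfrak p_{i-1}+\mathfrak p_i. \tag{5}$$
Indeed, the left side is graded. A homogeneous element of degree other than $r_i$ lies in $\mathfrak m_{i-1}$, and hence in $\mathfrak p_{i-1}$. One of degree $r_i$ is also orthogonal to $\mathfrak m_i\cap\mathfrak g^{r_i}$, and hence lies in $\mathfrak p_i$.

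Put $\mathfrak q_i:=\sum_{l\le i}\mathfrak p_l$, and assume inductively that $\mathfrak q_{i-1}$ is maximal isotropic in $\mathfrak m_{i-1}$. Let $X\in\mathfrak m_i$ be orthogonal to $\mathfrak q_i$. The functional $\omega(X,\cdot)$ on $\mathfrak m_{i-1}$ vanishes on $\mathfrak q_{i-1}$, so it equals $\omega(Y,\cdot)$ for some $Y\in\mathfrak q_{i-1}$. By (5), $X-Y\in\mathfrak q_i$. Hence $X\in\mathfrak q_i$, which completes the induction. $\square$

Until the last step of the proof, assume that $G$ is simply connected. The connected normal subgroup $N$ with Lie algebra $\mathfrak n$ is then closed, and both $N$ and $G/N$ are simply connected.

For the next lemma, let $\mathfrak p$ be any subalgebra between $\mathfrak n^0$ and $\mathfrak n$ that is invariant under $\mathcal D$ and $\operatorname{ad}\mathfrak g^0$. Let $B$ be the connected subgroup with Lie algebra $\mathfrak b:=\mathfrak g^0+\mathfrak p$. Choose subspaces $\mathfrak v_i\subset\mathfrak m_i\cap\mathfrak g^{r_i}$ with
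$$\mathfrak p+\mathfrak m_i=(\mathfrak p+\mathfrak m_{i-1})\oplus\mathfrak v_i.$$
Note that $\mathfrak v_i=0$ when $r_i=0$. For $x=(x_1,\dots,x_k)$ in $\mathfrak v:=\bigoplus_i\mathfrak v_i$, put $\sigma(x):=\exp x_1\cdots\exp x_k$.

**4.5 Lemma:** *The following hold.*

1. *$B$ is simply connected, and $(b,x)\mapsto b\,\sigma(x)$ is an analytic diffeomorphism $B\times\mathfrak v\to G$.*
2. *The drift $\mathcal X$ and every $Z\in\mathfrak g$ project to polynomial vector fields $\bar{\mathcal X}$ and $\bar Z$ on $\mathfrak v\cong B\backslash G$. The $i$-th component of each has the form $L_ix_i+q_i(x_{i+1},\dots,x_k)$, where $L_i$ is a constant matrix.*
3. *For $\bar{\mathcal X}$, the eigenvalues of $L_i$ have real part $r_i$, and $q_i(0)=0$.*

**Proof:** Let $P_i:=\exp(\mathfrak p+\mathfrak m_i)$. Each $P_{i-1}$ is normal in $P_i$, and the quotient is the vector group $\mathfrak v_i$. The map $(p,x)\mapsto p\,\sigma(x)$ is a polynomial diffeomorphism $P_0\times\mathfrak v\to N$ with polynomial inverse (compare [5, Section 1.2]).

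Since $B/(B\cap N)\cong G/N$ is simply connected, $B\cap N$ is connected, and so it equals $P_0$. Together with $G=BN$, this gives item 1.

On $B\backslash G=P_0\backslash N$, the flows of $Z\in\mathfrak n$, of $Z\in\mathfrak g^0$ and of $\mathcal X$ are induced, respectively, by
$$n\mapsto n\exp tZ,\qquad n\mapsto\exp(-tZ)\,n\exp tZ,\qquad n\mapsto\varphi_t(n).$$
These flows have polynomial generators. Each map has the form $n\mapsto\alpha(n)n_0$, where $n_0\in N$ and $\alpha$ is an automorphism preserving all the $P_i$.

For $p\in P_i$ with class $[p]\in\mathfrak v_i$, the $i$-th coordinate satisfies $x_i(pn)=[p]+x_i(n)$. Write $\sigma(x)=p\sigma'$ with $p=\exp x_1\cdots\exp x_i$. Then
$$x_i\big(\alpha(\sigma(x))n_0\big)=[\alpha(p)]+x_i\big(\alpha(\sigma')n_0\big).$$
The first term is the image of $x_i$ under the linear map induced by $\alpha$ on $P_i/P_{i-1}$. The second depends only on $x_{i+1},\dots,x_k$. Differentiating at $t=0$ gives items 2 and 3. $\square$

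**4.6 Proposition:** *Let $G$ be connected, and let $\mathcal X$ be resonant with $\mathfrak n\subset\mathfrak r$. With $\lambda$ as above, there are an analytic function $F$ on $G$ and a subspace $U\subset\mathfrak g$ such that:*

1. *$(dF)_e=\lambda$ and $\mathcal XF\ge0$;*
2. *for every $Z\in U$ there is a constant $C_Z$ with $|ZF|\le C_Z\,\mathcal XF$ on $G$;*
3. *$U+\mathcal DU=\ker\lambda$.*

**Proof:** Take $\mathfrak p$ from Lemma 4.4, and assume first that $G$ is simply connected.

(a) *The form of $F$.* By (3), (4) and the isotropy of $\mathfrak p$, the pair $(\chi,\lambda)$ defines a Lie algebra homomorphism on $\mathfrak b$. Thus $\rho$ extends to a $\varphi$-invariant homomorphism $B\to\operatorname{Aff}$. Let $\delta:G\to(0,\infty)$ be the homomorphism with differential $\chi$.

For a polynomial $W$ on $\mathfrak v$ with $W(x)=O(|x|^2)$ at the origin, define
$$F(b\,\sigma(x)):=\rho(b)\big(W(x)\big)=\rho(b)(0)+\delta(b)W(x).$$
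Then $(dF)_e=\lambda$, and $F(bg)=\rho(b)(F(g))$ for $b\in B$. This equivariance gives
$$\mathcal XF=\delta\cdot f_0(x),\qquad ZF=\delta\cdot f_Z(x), \tag{6}$$
where
$$f_0=h_0+\bar{\mathcal X}W,\qquad f_Z=h_Z+\chi(Z)W+\bar ZW.$$
Here $h_0$ and $h_Z$ are the functions obtained for $W=0$. They are polynomials, because $F|_N$ is a polynomial and the three flows in the proof of Lemma 4.5 have polynomial generators.

We have $\mathcal XF(e)=0$ and $Y\mathcal XF(e)=\lambda(\mathcal DY)=0$ for all $Y\in\mathfrak g$. Hence $h_0(x)=O(|x|^2)$ at the origin.

(b) *The choice of $W$.* Let $d\ge2$ be an integer bounding the degrees of $h_0$, of all the $h_Z$, and of all the polynomials $q_i$ in Lemma 4.5. Let $\varepsilon_i$ be the sign of $r_i$. Choose inner products on the $\mathfrak v_i$ for which the forms $\varepsilon_i\langle L_ix_i,x_i\rangle$ are positive definite, where the $L_i$ are the matrices of $\bar{\mathcal X}$. Put
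$$d_i:=2d^{\,i},\qquad R_i:=|x_i|^2+|x_i|^{d_i},\qquad R:=\sum_iR_i.$$
Let $q(x_{i+1},\dots,x_k)$ be a polynomial map of degree at most $d$. Since $d\,d_i=d_{i+1}$, Young's inequality gives, for every $\eta>0$,
$$|\nabla R_i|\,|q|\le\eta R_i+C_\eta\big(|q|^2+|q|^{d_i}\big)\le\eta R_i+C'_\eta\Big(1+\sum_{l>i}R_l\Big). \tag{7}$$
The term $1$ can be omitted if $q(0)=0$. Hence there are constants $c,C>0$ such that
$$\varepsilon_i\bar{\mathcal X}R_i\ge cR_i-C\sum_{l>i}R_l,\qquad |h_0|\le CR.$$
Choose $K_1,K_2,\dots,K_k>0$ successively so that $cK_l-C\sum_{i<l}K_i\ge C+1$, and set
$$W:=\sum_i\varepsilon_iK_iR_i.$$
Then $f_0\ge R$, which proves item 1. By (7), each $|f_Z|$ is bounded by a multiple of $1+R$.

(c) *The choice of $U$.* Define
$$U:=\{Z\in\ker\lambda:\ YZF(e)=0\text{ for all }Y\in\mathfrak g\}.$$
For $Z\in U$, the polynomial $f_Z$ is $O(|x|^2)$ at the origin. Together with the bound in (b), this gives $|f_Z|\le C_ZR\le C_Zf_0$. Item 2 follows from (6).

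(d) *The size of $U$.* Put $\nu:=\dim\mathfrak v=\dim\mathfrak g/\mathfrak b$. If $Z\in\ker\lambda$, then $ZF$ vanishes on $B$ by (6). Therefore
$$YZF(e)=0\qquad\text{for }Y\in\mathfrak b,\ Z\in\ker\lambda. \tag{8}$$
In particular, $U$ has codimension at most $\nu$ in $\ker\lambda$.

Since $\lambda\circ\mathcal D=0$, we can define the linear map
$$\Phi:U\to\ker\lambda/U,\qquad\Phi(Z):=\mathcal DZ+U.$$
Item 3 says that $\Phi$ is onto. Let $Z\in\ker\Phi$, so that $Z$ and $\mathcal DZ$ both lie in $U$. From $[Z,\mathcal X]=\mathcal DZ$ and $\mathcal X(e)=0$, we get
$$ZZ\mathcal XF(e)=Z(\mathcal DZ)F(e)+(\mathcal DZ)ZF(e)=0.$$
Thus $\mathcal XF(\exp tZ)=O(t^3)$. Since $\mathcal XF\ge\delta|x|^2$, it follows that $Z\in\mathfrak b$. For $Y\in\ker\lambda$, the definition of $U$ and (8) now give
$$\omega(Y,Z)=YZF(e)-ZYF(e)=0.$$
So $\ker\Phi$ lies in the null space of the restriction of $\omega$ to $\ker\lambda$.

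The subspace $\mathfrak p$ is maximal isotropic of codimension $\nu$ in $\mathfrak n$, so $\omega$ has rank $2\nu$ on $\mathfrak n$. As $\omega(\mathfrak n^0,\mathfrak n)=0$, it also has rank $2\nu$ on $\mathfrak g^+\oplus\mathfrak g^-\subset\ker\lambda$. Consequently,
$$\operatorname{rank}\Phi\ge\dim U-(\dim\ker\lambda-2\nu)\ge\nu\ge\dim(\ker\lambda/U).$$
This proves item 3.

(e) *General $G$.* Write $G=\widetilde G/\Gamma$ with $\widetilde G$ simply connected. Lift $\mathcal X$ and $\rho$, and construct $F$ on $\widetilde G$. The discrete subgroup $\Gamma$ is fixed pointwise by the lifted flow.

Apply Lemma 4.5 with $\mathfrak p=\mathfrak n^0$, so that $B=\widetilde G^0$. The field $\bar{\mathcal X}$ is triangular with invertible diagonal blocks, so it vanishes only at the origin. Hence $\Gamma\subset\widetilde G^0$. The lifted character is trivial on $\Gamma$, so $F(\gamma g)=F(g)$ for $\gamma\in\Gamma$. Thus $F$ descends to $G$. $\square$

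**Proof of Theorem 4.1:** By Propositions 4.2 and 4.3, only item 1 with $\mathfrak n\subset\mathfrak r$ remains. Take a basis $Z_1,\dots,Z_m$ of $U$, and let $\Omega=[-\epsilon,\epsilon]^m$ with $\epsilon\sum_jC_{Z_j}\le1$. By Proposition 4.6, $F$ is monotone, so Lemma 2.2 applies.

A $\mathcal D$-invariant subalgebra containing $U$ contains the hyperplane $\ker\lambda$. It then contains $\mathfrak g^\pm$, and hence $\mathfrak n^0$. Since $\lambda(\mathfrak n^0)\ne0$, it equals $\mathfrak g$. Thus the LARC holds. $\square$

**4.7 Remark:** If $\mathcal D$ is semisimple on $\mathfrak g^0$, the system in item 1 has a continuum of control sets. Indeed, $\mathcal XF$ has a minimum at $e$, so $(dF)_e\circ\mathcal D=0$. Since $\mathfrak g=\ker\mathcal D\oplus\mathcal D\mathfrak g$, the function $F$ takes an interval of values on the set of equilibria $\exp(\ker\mathcal D)$. Every equilibrium lies in a control set, and $F$ is constant on each control set.

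### 4.4 The case of solvable and nilpotent groups

The first consequence needs only the spectrum of $\mathcal D$.

**4.8 Corollary:** *Let $G$ be connected and solvable, and let $\mathcal D$ be semisimple on $\mathfrak g^0$. If $\mathcal D$ has no pair of eigenvalues $\mu,-\mu$ with $\operatorname{Re}\mu\ne0$, then the LARC suffices for $\mathcal X$.*

**Proof:** Each eigenvalue of $\mathcal D$ on $\mathfrak n^0$ is a sum of two eigenvalues off the imaginary axis, so it is nonzero. Hence $\mathfrak n^0=\mathcal D\mathfrak n^0$, and the differential of every affine character vanishes on $\mathfrak n^0$. $\square$

On nilpotent groups the criterion is linear, and it does not depend on the number of inputs.

**4.9 Corollary:** *Let $G$ be simply connected and nilpotent, and let $\mathcal X$ be tame. Fix $m$ such that some LCS with drift $\mathcal X$ and $m$ inputs satisfies the LARC. Then all such systems have a control set with nonempty interior if and only if (1) holds.*

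**Proof:** The image of $G^0$ under an affine character is a connected nilpotent subgroup of $\operatorname{Aff}$, and so it is abelian. Conversely, every functional on $\mathfrak g^0$ that vanishes on $[\mathfrak g^0,\mathfrak g^0]+\mathcal D\mathfrak g^0$ integrates to an affine character with values in the translations. Thus (1) says that $\mathcal X$ is not resonant.

If (1) fails, it remains to find $m$ vectors in the space $U$ of Proposition 4.6 that satisfy the LARC. Let $\mathfrak a$ be the complexification of $\mathfrak g/[\mathfrak g,\mathfrak g]$. By nilpotency and the Hautus test, the LARC holds if and only if the control vectors span $\mathfrak a/(\mathcal D-\mu)\mathfrak a$ for each eigenvalue $\mu$.

Each of these quotients has dimension at most $m$ and is spanned by the image of $U$. So each of these finitely many conditions defines a nonempty Zariski open subset of $U^m$. These subsets have a common point. $\square$

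**4.10 Example:** Let $G$ be the group of upper unitriangular $n\times n$ matrices, and let $\mathcal DE_{ij}=(a_i-a_j)E_{ij}$ with $a_1,\dots,a_n\in\mathbb R$. The LARC suffices if and only if equal terms of the sequence $(a_i)$ occupy consecutive positions. Indeed, in that case $\mathfrak n^0=0$. Otherwise, some value has successive occurrences at positions $i$ and $j>i+1$, and $E_{ij}$ violates (1).

**4.11 Example:** On the Heisenberg group, let $A$ be the $2\times2$ matrix induced by $\mathcal D$ modulo the center, as in [9]. Regular derivations are covered by Remark 3.3. The singular ones are as follows.

- If $\det A=0\ne\operatorname{tr}A$, or if $\operatorname{tr}A=0<\det A$, then the drift is tame and $\mathfrak n^0=0$. The LARC suffices.
- If $\operatorname{tr}A=0>\det A$, then $\mathfrak g^0=\mathfrak n^0$ is the center. The drift is resonant.
- If $A$ is nilpotent, then $\mathfrak n^0=0$, and the drift is tame exactly when $\mathcal D\mathfrak g$ is an ideal. So the LARC suffices unless $A\ne0$ and $\operatorname{rank}\mathcal D=1$.

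### 4.5 The case of drifts that are not tame

The exception in the last item shows that (T2) cannot be dropped. It contains the system $\dot x=y$, $\dot y=u$, $\dot z=xu$ of [9, 11], which satisfies the LARC and has the monotone function $xy-z$. Its control sets are described there as single points. In fact each line $\{y=0,\ z=\text{const}\}$ lies in one control set, since moving a fixed distance in $x$ at speed $\epsilon$ changes $xy-z$ by only $O(\epsilon)$. We use only that their interiors are empty.

Condition (T1) cannot be dropped either.

**4.12 Example:** Let $\operatorname{Sym}_2$ be the space of symmetric $2\times2$ matrices, and put $x\odot y:=\frac12(xy^\top+yx^\top)$. Let $N$ be the simply connected group with Lie algebra $\mathbb R^2\times\mathbb R^2\times\operatorname{Sym}_2$ and bracket
$$[(x,y,z),(x',y',z')]=(0,0,\,x\odot y'-x'\odot y).$$
Let $G:=N\rtimes\mathrm{SL}(2,\mathbb R)$. Let $\mathcal D$ be $1$ on the first plane, $-1$ on the second, and $0$ on the other summands. Then $\mathcal D$ is semisimple. The group $G^0=\operatorname{Sym}_2\rtimes\mathrm{SL}(2,\mathbb R)$ is perfect, so the drift is not resonant.

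A basis of $\mathfrak{sl}(2,\mathbb R)\oplus\{(w,w,0):w\in\mathbb R^2\}$ satisfies the LARC. In exponential coordinates on $N$, every trajectory satisfies
$$\dot x=x+w,\qquad\dot y=-y+w,\qquad\dot z=\tfrac12(x-y)\odot w$$
for some curve $w(t)$. The function $|x|^2-|y|^2-4\operatorname{tr}z$ has derivative $2|x|^2+2|y|^2$. By Lemma 2.2, the LARC does not suffice.

Our last result shows that, for arbitrary drifts, the problem contains that of the positivity of quartic forms.

**4.13 Proposition:** *For each $k\ge1$ there is a simply connected nilpotent group $G$ of dimension $O(k^4)$ with the following property. Every quartic form $Q$ on $\mathbb R^k$ determines a drift on $G$, with $\mathcal D$ inner and $\mathcal D^2=0$, for which the LARC suffices if and only if $Q$ is not positive definite. Consequently, deciding whether the LARC suffices is NP-hard.*

**Proof:** Write $w=(x,y)\in\mathbb R\times\mathbb R^k$, and give weight $2$ to $x$ and weight $1$ to each $y_i$. Let $\mathcal P_d$ be the space of homogeneous polynomials of weight $d$, and put $\mathcal P:=\mathcal P_0\oplus\dots\oplus\mathcal P_4$. Let $\tau_wf:=f(\cdot+w)$ and $G:=\mathcal P\rtimes_\tau\mathbb R^{1+k}$.

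Put $\widehat Q:=x^2+Q(y)$, and let $\varphi_t$ be conjugation by $(-t\widehat Q,0)$. With $(f_u,w_u):=\sum_ju_jZ_j$, an LCS with this drift reads
$$\dot f=\tau_w\widehat Q-\widehat Q+\tau_wf_u,\qquad\dot w=w_u.$$
We have $\mathcal D\mathfrak g\subset[\mathfrak g,\mathfrak g]=\mathcal P_0\oplus\dots\oplus\mathcal P_3$. Let $\bar f_u$ be the component of $f_u$ of weight $4$. The LARC then means that $u\mapsto(\bar f_u,w_u)$ is onto $\mathcal P_4\times\mathbb R^{1+k}$.

Suppose that $Q$ is positive definite. Take a basis of $\mathcal P_4\times\mathbb R^{1+k}$ as control vectors. The function $f(0)$ has derivative $\widehat Q(w)+f_u(w)$, which is nonnegative when $\Omega$ is small. So the LARC does not suffice.

Conversely, suppose that a system with this drift satisfies the LARC and has no control set with nonempty interior. Here $S_\Sigma=\mathcal A^\circ$. This set is forward invariant and $w$ can be steered freely, so it meets $\mathcal P$. The flow is trivial on $\mathcal P$. By Proposition 3.5, $\mathcal A^\circ\cap\mathcal P$ is a proper open semigroup, so some nonzero functional $\ell$ is nonnegative on it.

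Consider a trajectory from $e$ that enters $\mathcal A^\circ$, passes through a given value of $w$, and returns to $w=0$. Inserting an arbitrarily long stop at that value, we get
$$\ell\big(\tau_w\widehat Q-\widehat Q+\tau_wf_u\big)\ge0\qquad\text{for all }w\text{ and all }u\in\Omega\text{ with }w_u=0. \tag{9}$$
For these $u$, the polynomials $\bar f_u$ fill a neighborhood of $0$ in $\mathcal P_4$.

Write $\ell(f)=(q(\partial)f)(0)$ with $q\in\mathcal P$, and let $q_d$ be the nonzero component of $q$ of lowest weight. The map $q_d(\partial):\mathcal P_4\to\mathcal P_{4-d}$ is onto, being adjoint to multiplication by $q_d$.

If $d=4$, then (9) gives $q_4(\partial)\bar f_u\ge0$, which is impossible. If $d<4$, the component of highest weight in (9) gives $q_d(\partial)(\widehat Q+\bar f_u)\ge0$. Hence $q_d(\partial)\widehat Q$ is an interior point of the cone of nonnegative polynomials in $\mathcal P_{4-d}$.

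For $d=1$ and $d=3$ this cone has empty interior, since the polynomials are odd in $y$. For $d=2$ it also has empty interior, since a nonnegative element has no term in $x$. Thus $d=0$, and $Q$ is positive definite.

Finally, for integers $a_1,\dots,a_k$, the form
$$Q(y)=\sum_i(y_i^2-y_1^2)^2+\Big(\sum_ia_iy_i\Big)^4$$
fails to be positive definite exactly when some sum $\pm a_1\pm\dots\pm a_k$ vanishes. Deciding this is the NP-complete partition problem. $\square$
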